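# Moment thresholds for sketching algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching replaces a large regression dataset by a few random linear combinations of its rows. The Hadamard and Clarkson-Woodruff sketches satisfy a central limit theorem, so it is natural to describe their bias and mean square error by the exact formulae for the Gaussian sketch. We determine when this is correct, for $p$ covariates, $k$ sketched rows and a source dataset of $n\to\infty$ independent observations. If at least one covariate is continuous, the mean square error of sketched least squares under the Clarkson-Woodruff sketch has the Gaussian limit exactly when $k>2p^2$. It grows exponentially in $n$ when $k<2p^2$, and has a universal random limit at equality. Under the Hadamard sketch it grows exponentially for every $k$. If all covariates are discrete, the Clarkson-Woodruff threshold disappears and the Hadamard threshold becomes $k>3p/2$. We obtain the thresholds for higher moments and for partial sketching, and show that a small change to either sketch restores every Gaussian moment. The main tool is a Poisson limit theorem for the determinants of signed partitions of the data.

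## 1 Introduction

Sketching algorithms reduce the cost of least squares by fitting the model to a randomly compressed copy of the data. Their output is random even when the data are fixed. Its bias and variance are known exactly for the Gaussian sketch, but the fast sketches used in practice have discrete distributions. In this paper we ask how large a fast sketch must be for its moments to agree with the Gaussian ones.

Let $y$ be a response vector of length $n$, let $X$ be an $n\times p$ matrix of covariates, and put $A=[y,X]$. The target is $\beta_F=(X^{\mathsf T}X)^{-1}X^{\mathsf T}y$. A random $k\times n$ matrix $S$ gives the sketched data $\widetilde A=[\widetilde y,\widetilde X]=SA$. The complete estimator and the bias-corrected partial estimator are
$$
\beta_S=(\widetilde X^{\mathsf T}\widetilde X)^{-1}\widetilde X^{\mathsf T}\widetilde y,\qquad
\beta_P^*=\frac{k-p-1}{k}(\widetilde X^{\mathsf T}\widetilde X)^{-1}X^{\mathsf T}y .
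$$

Ahfock, Astle and Richardson (2021) prove that the Hadamard and Clarkson-Woodruff sketches are asymptotically Gaussian for fixed $k$ and $p$. They also give limits for the mean and variance of $\beta_P^*$, assuming that an inverse moment of $\widetilde X^{\mathsf T}\widetilde X$ is finite (Assumption 3 and Theorem 6 of the arXiv version). For $p\ge2$ no dataset satisfies this assumption, because both sketches have rank one with positive probability. The obvious remedy is to discard the outcomes with singular $\widetilde X$. This leaves the nearly singular outcomes, and Table 1 shows their effect.

| Sketch | Covariates | Mean square error of $\beta_S$, bias of $\beta_P^*$ | Mean square error of $\beta_P^*$ |
|---|---|---|---|
| Clarkson-Woodruff | at least one continuous | $k>2p^2$ | $k>8p^4$ |
| Hadamard | at least one continuous | never | never |
| Clarkson-Woodruff | all discrete | always | always |
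| Hadamard | all discrete | $k>3p/2$ | $k>5p/2$ |

**Table 1:** Necessary and sufficient conditions for convergence to the Gaussian value, among the $k$ for which that value is finite.

The threshold $2p^2$ has a short explanation. About $(2p)^n$ outcomes of the Clarkson-Woodruff sketch use only $p$ of the $k$ rows, and each has probability $(2k)^{-n}$. Each gives a square linear system whose solution has a Cauchy-type tail over the distribution of the data. If these solutions were independent, the largest would have order $(2p)^n$ and would contribute $(2p^2/k)^n$ to the mean square error. They are all functions of the same $n$ observations, and our main task is to prove that their extremes nevertheless behave independently.

We first fix the setting and review earlier work. We then treat the sketches that use all $k$ rows, before turning to continuous and discrete covariates. Proofs are in the supplementary information.

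## 2 Background and related work

### 2.1 Preliminaries

The Gaussian sketch has independent $N(0,1/k)$ entries. The Clarkson-Woodruff sketch has independent columns, uniform on $\{\pm e_1,\ldots,\pm e_k\}$ (Clarkson and Woodruff, 2013). The Hadamard sketch consists of $k$ rows sampled with replacement from $HD/\sqrt k$, where $H$ is a Hadamard matrix and $D$ is diagonal with independent random signs (Ailon and Chazelle, 2009). For this sketch, $n$ runs through the powers of two. We write $J$ for the number of nonzero rows of a Clarkson-Woodruff sketch, or the number of distinct rows sampled by a Hadamard sketch.

Throughout, $p\ge2$ and $k\ge p+2$ are fixed. Let $RSS_F=\|y-X\beta_F\|^2$ and $MSS_F=\|X\beta_F\|^2$. The symbol $\ell$ denotes any of the nonnegative quantities defined by
$$
\ell_S=\frac{\|X(\beta_S-\beta_F)\|}{RSS_F^{1/2}},\qquad
\ell_P^2=\frac{\|X(\beta_P^*-\beta_F)\|}{MSS_F^{1/2}},\qquad
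\ell_B^2=\frac{y^{\mathsf T}X\beta_P^*}{MSS_F}.
$$
Set $\ell=0$ if $\widetilde X$ has rank below $p$, and define
$$
\mathcal M_n(q)=E_S(\ell^q),
$$
where $E_S$ averages over the sketch with the data fixed. Conditioning on full rank instead would multiply $\mathcal M_n(q)$ by $1+o_p(1)$ and change none of our results.

The relative mean square errors are $E_S(\ell_S^2)$ and $E_S(\ell_P^4)$. Since $y^{\mathsf T}X\beta_F=MSS_F$, the quantity $E_S(\ell_B^2)-1$ is a component of the relative bias of $\beta_P^*$.

Under the Gaussian sketch the law of $\ell$ does not depend on the data. Its $q$th moment $\mathcal M_G(q)$ is finite exactly when $q<k-p+1$. For example, $\ell_S^2$ is a ratio of independent $\chi^2_p$ and $\chi^2_{k-p+1}$ variables, with mean $p/(k-p-1)$.

### 2.2 Earlier results

Exact mean square errors are known for Gaussian sketches (Ahfock et al., 2021; Bartan and Pilanci, 2020) and random orthonormal sketches (Epperly and Webber, 2026). Epperly and Webber observe similar errors for fast sketches in simulations and call for a theory. Lacotte and Pilanci (2019) note the lack of inverse moment formulae for Hadamard and sparse sketches.

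The limit theorems of Dobriban and Liu (2019) and Wang, Zhang and Dobriban (2024) do not give moments over the sketch. The bias bounds of Dereziński et al. (2021) condition on a data-dependent event that excludes nearly singular outcomes.

The closest work is Yang (2026), on the randomised singular value decomposition. Yang characterises the sketches whose mean error matches the Gaussian one on typical inputs, and constructs an input for which a central limit theorem does not suffice. For regression we find that the mismatch occurs on typical inputs, and we locate its boundary.

Our Poisson limit is related to random number partitioning. Borgs, Chayes and Pittel (2001) and Borgs et al. (2009) prove Poisson limits for the smallest signed sums of random numbers, and Bovier and Kurkova (2007) treat partitions into several parts. Those proofs use factorial moments of all orders. For determinants we use only two moments, together with a small random perturbation of the data. The idea of deducing Poisson structure from invariance under independent perturbations comes from Liggett (1978) and Biskup and Louidor (2016).

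### 2.3 Source datasets

Some model for the data is needed. A discrete sketch has finitely many outcomes, and a negligible change to a dataset can make one of them arbitrarily close to singular. We therefore study typical datasets.

**Assumption 1.** *The rows $a_i^{\mathsf T}=(y_i,x_i^{\mathsf T})$ of $A$ are independent and identically distributed, and $Q=E(a_ia_i^{\mathsf T})$ is finite and positive definite. For some $0\le p_c\le p$, the last $p-p_c$ covariates take finitely many values in $\mathbb Z^{p-p_c}$. Given each of these values, the response and the first $p_c$ covariates have a bounded joint density. For partial sketching, also $E(x_iy_i)\ne0$.*

We call the first $p_c$ covariates continuous and the others discrete. Intercepts, dummy variables and genotype counts are allowed, and no linear model is assumed. The moment $\mathcal M_n(q)$ is a function of the data, and statements about its convergence refer to their distribution.

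## 3 Sketches that use every row

We begin with the event $J=k$, whose probability tends to one.

**Theorem 1.** *Suppose that Assumption 1 holds and $0<q<k-p+1$. For both the Clarkson-Woodruff and Hadamard sketches, $E_S(\ell^q\mid J=k)\to\mathcal M_G(q)$ in probability.*

Conditioning on $J=k$ is easy to implement and does not involve the data. A Clarkson-Woodruff sketch is redrawn if it has an empty row, and Hadamard rows are sampled without replacement. The proof gives uniform integrability, so the Gaussian mean vectors and covariance matrices are also recovered whenever they exist. No inverse moment assumption is required.

The rest of the paper concerns the unmodified sketches. Whenever their moments converge, the contribution from $J<k$ vanishes, and the same conclusion about means and covariances holds.

## 4 Continuous covariates

### 4.1 Clarkson-Woodruff sketch

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. For $q>1$, the sum $\sum_i\Gamma_i^{-q}$ has a positive stable law of index $1/q$.

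**Theorem 2.** *Suppose that Assumption 1 holds with $p_c\ge1$, and $1<q<k-p+1$. For the Clarkson-Woodruff sketch,*
$$
\mathcal M_n(q)=\mathcal M_G(q)+o_p(1)+\binom kp(2^pp!)^{1-q}\left\{\frac{(2p)^q}{2k}\right\}^n\Xi_n ,
$$
*where $\Xi_n$ converges in distribution to $\lambda^q\sum_i\Gamma_i^{-q}$. The constant $\lambda>0$ depends only on $p$, $k$ and the choice of $\ell$. For $\ell_S$ it equals $(2/\pi)^{1/2}E(\chi_p)$.*

The $q$th moment therefore has the Gaussian limit if and only if $2k>(2p)^q$. For $q=2$, the sum $\sum_i\Gamma_i^{-2}$ has the law of $\pi/(2Z^2)$ with $Z$ standard normal. At the threshold $k=2p^2$ we obtain the convergence in distribution
$$
\frac{E_S\|X(\beta_S-\beta_F)\|^2}{RSS_F}\to\frac{p}{k-p-1}+\binom kp\frac{\{E(\chi_p)\}^2}{2^pp!\,Z^2}.
$$
When $p=2$ and $k=8$, the limit is $2/5+7\pi/(4Z^2)$ for every data distribution covered by the theorem. Its median is about $12.5$, against the Gaussian value $0.4$.

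Theorem 2 also changes the comparison between the estimators. Under the Gaussian sketch, partial sketching is better when the signal is weak. Under the Clarkson-Woodruff sketch with $p+3<k<8p^4$, its mean square error is exponentially larger than that of complete sketching, whatever the signal to noise ratio.

Worst case subspace embeddings by this sketch also need order $p^2$ rows (Nelson and Nguyen, 2013). That requirement comes from collisions between observations of high leverage. Here the leverages tend to zero, and the mechanism is the following.

Consider the $p\times n$ matrices $T$ with columns in $\{\pm e_1,\ldots,\pm e_p\}$. Identify matrices that differ by a signed permutation of rows, and write $[T]$ for a class. There are asymptotically $N=(2p)^n/(2^pp!)$ classes. Let $\ell(T)$ be the value of $\ell$ when the nonzero rows of $S$ form $T$.

**Theorem 3.** *Suppose that Assumption 1 holds with $p_c\ge1$. Let $F$ be continuous on $(0,\infty)$, with $0\le F(s)\le Cs^{-q}$ for some $C$ and some $q>1$. Then, in distribution,*
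$$
\sum_{[T]:\,\ell(T)>0}F\{N/\ell(T)\}\to\sum_iF(\Gamma_i/\lambda).
$$
*In particular, the points $N/\ell(T)$ converge to a Poisson process of rate $\lambda$.*

### 4.2 Hadamard sketch

The Hadamard sketch has $J=p$ with probability of order $n^{p-k}$. This is too large to offset an exponentially large error.

**Theorem 4.** *Suppose that Assumption 1 holds with $p_c\ge1$, and $q>1$. For the Hadamard sketch and every fixed $k\ge p+2$,*
$$
n^{-1}\log\mathcal M_n(q)\to(q-1)\log2\quad\text{in probability}.
$$

Thus the mean square errors of $\beta_S$ and $\beta_P^*$ are $2^{n+o_p(n)}$ and $8^{n+o_p(n)}$, and the bias of $\beta_P^*$ also diverges exponentially.

## 5 Discrete covariates

A nonsingular integer matrix has determinant at least one in absolute value. With discrete covariates the errors can therefore be only polynomially large, and the thresholds depend on how many integer matrices have a small determinant.

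**Theorem 5.** *Suppose that Assumption 1 holds with $p_c=0$, and $1<q<k-p+1$.*

*(i) For the Clarkson-Woodruff sketch, $\mathcal M_n(q)\to\mathcal M_G(q)$ in probability.*

*(ii) For the Hadamard sketch,*
$$
\mathcal M_n(q)=\mathcal M_G(q)+o_p(1)+n^{p(q+1)/2-k}\,\Xi_n,
$$
*where $\Xi_n=O_p(1)$ and $\Pr(\Xi_n\ge c)\to1$ for some $c>0$.*

The Hadamard moment has the Gaussian limit if and only if $k>p(q+1)/2$. At equality it stays bounded in probability but exceeds the Gaussian value by a nonvanishing amount. Taking $q=2$ and $q=4$ in Theorems 2, 4 and 5 gives Table 1.

## 6 Discussion

Agreement in distribution with the Gaussian sketch does not imply agreement in bias or mean square error, even for independent Gaussian data. Whether the moments agree depends on the sketch size and on the arithmetic nature of the covariates. The responsible outcomes are rare, so simulations will almost never show them, and they do not affect the asymptotic coverage of confidence intervals. They matter when a result is stated as an expectation. Theorem 1 shows that they can be removed at almost no cost.

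Our results assume exact arithmetic and fixed $k$ and $p$. Covariates rounded to a fixed finite grid eventually fall under Theorem 5. We have not analysed the transition in which the number of recorded digits grows with $n$. The phase transition for integer partitioning (Borgs et al., 2001) suggests that it occurs when this number is proportional to $n$.

## References

Ahfock, D. C., Astle, W. J. and Richardson, S. (2021) Statistical properties of sketching algorithms. *Biometrika*, 108, 283–297. arXiv:1706.03665.

Ailon, N. and Chazelle, B. (2009) The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39, 302–322.

Bartan, B. and Pilanci, M. (2020) Distributed sketching methods for privacy preserving regression. arXiv:2002.06538.

Bhattacharya, R. N. and Ranga Rao, R. (1976) *Normal Approximation and Asymptotic Expansions*. Wiley.

Biskup, M. and Louidor, O. (2016) Extreme local extrema of two-dimensional discrete Gaussian free field. *Comm. Math. Phys.*, 345, 271–304.

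Borgs, C., Chayes, J., Mertens, S. and Nair, C. (2009) Proof of the local REM conjecture for number partitioning I. *Random Structures Algorithms*, 34, 217–240.

Borgs, C., Chayes, J. and Pittel, B. (2001) Phase transition and finite-size scaling for the integer partitioning problem. *Random Structures Algorithms*, 19, 247–288.

Bovier, A. and Kurkova, I. (2007) Poisson convergence in the restricted $k$-partitioning problem. *Random Structures Algorithms*, 30, 505–531.

Clarkson, K. L. and Woodruff, D. P. (2013) Low rank approximation and regression in input sparsity time. *Proc. STOC*.

Dereziński, M., Liao, Z., Dobriban, E. and Mahoney, M. W. (2021) Sparse sketches with small inversion bias. *Proc. COLT*.

Dobriban, E. and Liu, S. (2019) Asymptotics for sketching in least squares regression. *Proc. NeurIPS*.

Duke, W., Rudnick, Z. and Sarnak, P. (1993) Density of integer points on affine homogeneous varieties. *Duke Math. J.*, 71, 143–179.

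Epperly, E. N. and Webber, R. J. (2026) Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

Katznelson, Y. R. (1993) Singular matrices and a uniform bound for congruence groups of $SL_n(\mathbb Z)$. *Duke Math. J.*, 69, 121–136.

Lacotte, J. and Pilanci, M. (2019) Faster least squares optimization. arXiv:1911.02675.

Liggett, T. M. (1978) Random invariant measures for Markov chains, and independent particle systems. *Z. Wahrsch. Verw. Gebiete*, 45, 297–313.

Nelson, J. and Nguyen, H. L. (2013) Sparsity lower bounds for dimensionality reducing maps. *Proc. STOC*.

Wang, L., Zhang, Z. and Dobriban, E. (2024) Inference in randomized least squares and PCA via normality of quadratic forms. arXiv:2404.00912.

Yang, Y. (2026) When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805.

# Supplementary Information

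## A Preliminary results

Norms are Euclidean or Frobenius. Positive constants $c,C$ do not depend on $n$ and may change between occurrences. Unsubscripted expectations average over all randomness. Put $Q_n=A^{\mathsf T}A/n$ and
$$
\Omega=\{\max_i\|a_i\|\le n^{1/2}\}.
$$
Finite second moments give $Q_n\to Q$ and $\max_i\|a_i\|^2/n\to0$ almost surely. In particular, $\Pr(\Omega)\to1$.

### A.1 Reduction to distinct rows

Let $T$ be the $J\times n$ matrix of nonzero rows of the Clarkson-Woodruff sketch, or of the distinct sampled rows of $HD$. Given $J=j$, it is uniform on a list of $N_j$ matrices, where
$$
\begin{aligned}
&N_j\le(2j)^n,&&\Pr(J=j)=\tbinom kjN_j(2k)^{-n}&&\text{(Clarkson-Woodruff)},\\
&N_j=\tbinom nj2^n,&&\Pr(J=j)\asymp n^{j-k}&&\text{(Hadamard)}.
\end{aligned}\tag{S.1}
$$
Write $B=n^{-1/2}TA=[b_0,M]$, where $b_0$ is the response column. Then $\widetilde A^{\mathsf T}\widetilde A=nB^{\mathsf T}WB$, with $W=I$ for the Clarkson-Woodruff sketch and $W$ diagonal with entries in $[1/k,1]$ for the Hadamard sketch. If $J<p$ then $\ell=0$.

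Let $\operatorname{vol}(M)=\det(M^{\mathsf T}M)^{1/2}$. Define $h(B)=(1+\|B\|)^p/\operatorname{vol}(M)$, with $h(B)=0$ when $\operatorname{vol}(M)=0$. The smallest singular value of $M$ is at least $\operatorname{vol}(M)/\|M\|^{p-1}$. Hence, when $Q_n$ is close to $Q$,
$$
\ell\le Ch(B).\tag{S.2}
$$

### A.2 Nearly singular matrices

Let $\mu_n$ be the product measure on matrices defined as follows. Entries in continuous columns, including the response column, carry Lebesgue measure. Entries in discrete columns carry mass $n^{-1/2}$ at each point of $n^{-1/2}\mathbb Z$. Counts like the next one are classical for integer matrices (Duke et al., 1993; Katznelson, 1993). We prove the uniform version needed here.

**Lemma 1.** *Let $j\ge p\ge1$ and $\alpha=j-p+1$. For any number of continuous columns and all $R,t>0$,*
$$
\mu_n\{M\in\mathbb R^{j\times p}:\|M\|\le R,\ 0<\operatorname{vol}(M)\le t\}\le CR^{p(p-1)}t^\alpha .
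$$
*If $j=p\ge2$ and the last $p-1$ columns are required to have volume at most $\eta R^{p-1}$, the bound gains a factor $\eta$.*

*Proof.* By scaling, take $n=1$. We use induction on $p$. For $p=1$, a ball of radius $t$ with its centre removed has measure at most $Ct^j$.

Let $p\ge2$. Suppose first that the first column $b$ is continuous, or that $j=p$. Fix the other columns $M'$, with $v=\operatorname{vol}(M')>0$. We claim that the admissible $b$ have measure at most $CR^{p-1}(t/v)^\alpha$.

For continuous $b$ this follows from $\operatorname{vol}(M)=v\operatorname{dist}(b,\operatorname{span}M')$. For discrete $b$ and $j=p$, write $\det M=w^{\mathsf T}b$. The cofactor vector $w$ is integral with norm $v$. Let $r$ be the greatest common divisor of its entries. There are at most $2t/r$ admissible values of $w^{\mathsf T}b$. Each determines a coset of the lattice $w^\perp\cap\mathbb Z^p$, whose covolume is $v/r$. This lattice contains the columns of $M'$, so it has a fundamental domain of diameter at most $CR$. Each coset therefore has at most $CR^{p-1}r/v$ points in the ball, which proves the claim.

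By induction, $\mu_1\{\|M'\|\le R,\,0<v\le s\}\le CR^{(p-1)(p-2)}s^{\alpha+1}$. Summing over dyadic ranges of $v$ gives
$$
\int_{\|M'\|\le R,\ 0<v\le s}v^{-\alpha}\,d\mu_1\le CR^{(p-1)(p-2)}s .
$$
Taking $s=R^{p-1}$ or $s=\eta R^{p-1}$ gives both assertions.

It remains to treat $j>p$ with all columns discrete. Choose $p$ rows forming a matrix $M_0$ of maximal absolute determinant. Then $1\le|\det M_0|\le t$, so the square case allows at most $CR^{p(p-1)}t$ choices. By Cramer's rule, every other row has the form $z^{\mathsf T}M_0$ with $\|z\|_\infty\le1$. This parallelepiped contains at most $3^p|\det M_0|\le3^pt$ integer points. The other rows therefore contribute a factor $Ct^{j-p}$. ∎

### A.3 Densities

Fix $\delta>0$. Call a $j\times n$ matrix with entries in $\{0,\pm1\}$ *regular* if there are $j$ linearly independent vectors, each occurring up to sign at least $\delta n$ times among its columns.

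Any $j$ distinct rows of $H$ form a regular matrix $K$ when $\delta\le1/(j2^{j+1})$. Otherwise a unit vector $z$ orthogonal to all the frequent columns would give $n=\|K^{\mathsf T}z\|^2\le j2^j\delta n\le n/2$.

**Lemma 2.** *Let $B=n^{-1/2}KDA$, where $D$ has independent random signs. The following hold uniformly over regular $K$.*

*(i) $B$ has a $\mu_n$-density $f\le C$, and $|f(B+B')-f(B)|\le C\|B'\|+o(1)$ whenever $B'$ vanishes in the discrete columns.*

*(ii) The law of $B$ restricted to $\Omega$ has density at most $Ce^{-\|B\|/C}$. Its restriction to $\Omega^c$ has density $o(1)$.*

*Both conclusions also hold for $B=n^{-1/2}TA$ given $J=j$.*

*Proof.* Consider $V=n^{-1/2}\sum_i\pm a_i$, summed over between $cn$ and $n$ indices with independent random signs. Its discrete coordinates are a rescaled lattice random walk with nonsingular covariance. Each of their values therefore has probability at most $Cn^{-(p-p_c)/2}$.

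Given all signs and discrete covariates, at least $cn$ summands share the same sign and discrete value. We apply the local limit theorem to their continuous coordinates: for independent identically distributed vectors with bounded density and finite covariance, the density of the standardised sum converges uniformly to the normal density (Bhattacharya and Ranga Rao, 1976, Theorem 19.1). This gives the two bounds in (i) for their sum. The bounds are preserved by convolution and mixing, so they hold for $V$.

By regularity, $B=K_0\mathbf V+B_1$, where $\mathbf V$ has $j$ independent rows of this form and $B_1$ is independent of $\mathbf V$. The invertible integer matrix $K_0$ belongs to a fixed finite set. This proves (i).

For (ii), split the indices into two parts, each containing about half the occurrences of every frequent column. Part (i) applies to the sum over either part. Consequently, on an event $\mathcal E$ determined by one part, $B$ has density at most $C\Pr(\mathcal E)$.

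The event $\Omega^c$ is a union of two such events of probability $o(1)$. On $\Omega\cap\{\|B\|\ge R\}$, one part has all $\|a_i\|\le n^{1/2}$ and a sum of norm at least $R/2$. The truncated summands are symmetric and bounded, with bounded total variance. Bernstein's inequality bounds this probability by $Ce^{-R/C}$, proving (ii).

Given $J=j$, the Hadamard case is a mixture of the laws just considered. In the Clarkson-Woodruff case $T$ has the same law as $TD$, and it is regular except with probability $Ce^{-cn}$. Any fixed $T$ of full row rank gives $B$ a density at most $n^C$, as we see by conditioning on all but $j$ suitable observations. Irregular matrices thus contribute density at most $n^Ce^{-cn}$. Since $\|B\|\le Cn$ on $\Omega$, this is absorbed in the stated bounds. ∎

### A.4 Moments given the number of rows

**Lemma 3.** *Let $p\le j\le k$ and $\alpha=j-p+1$. For either sketch and every $\epsilon>0$,*
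$$
E_S(\ell^q\mid J=j)=\begin{cases}O_p(1),&q<\alpha,\\O_p(N_j^{q/\alpha-1+\epsilon}),&q\ge\alpha.\end{cases}
$$
*If $p_c=0$, it is $O_p(\log n)$ for $q=\alpha$ and $O_p(n^{p(q-\alpha)/2})$ for $q>\alpha$.*

*Proof.* Apply Lemmas 1 and 2(ii) on the shells $R-1\le\|B\|<R$, and sum over integers $R\ge1$. For $r>0$ this gives
$$
E\{1_\Omega h(B)^r\mid J=j\}\le C\Big(1+\int_\tau^1t^{\alpha-r-1}\,dt\Big).
$$
In general $\tau=0$. If $p_c=0$ we may take $\tau=n^{-p/2}$, since $n^p\operatorname{vol}(M)^2$ is an integer. Markov's inequality and (S.2) prove all the assertions except the one involving $N_j$.

For that assertion, let $0<\theta<\alpha/q\le1$. Subadditivity of $s\mapsto s^\theta$ gives
$$
\{E_S(h^q\mid J=j)\}^\theta\le N_j^{1-\theta}E_S(h^{q\theta}\mid J=j)=O_p(N_j^{1-\theta}).
$$
Take $\theta$ close to $\alpha/q$. ∎

## B Proof of Theorem 1 (Sketches that use every row)

We use the central limit theorem of Ahfock et al. (2021, Theorem 3 of the arXiv version). For a fixed sequence of datasets with maximum leverage tending to zero and $Q_n\to Q$, it states that $n^{-1/2}\widetilde A$ converges in distribution to a matrix with independent $N(0,Q/k)$ rows. Its hypotheses hold almost surely under Assumption 1.

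The error $\ell$ is a continuous function of $n^{-1/2}\widetilde A$ and $Q_n$ wherever $\widetilde X$ has full rank. Since $\Pr(J=k)\to1$, the law of $\ell$ given the data and $J=k$ converges almost surely to its Gaussian law.

Choose $q<q'<k-p+1$. Lemma 3 gives
$$
E_S\{\ell^q1(\ell>x)\mid J=k\}\le x^{q-q'}E_S(\ell^{q'}\mid J=k)=x^{q-q'}O_p(1).
$$
Truncate at $x$, let $n\to\infty$, and then let $x\to\infty$. ∎

## C Proof of Theorem 3 (Poisson limit)

### C.1 Notation

Assume $p_c\ge1$. We set up two cases together, since the second is needed for Theorem 4.

- In case CW, $\mathcal T$ consists of all $p\times n$ matrices with columns in $\{\pm e_1,\ldots,\pm e_p\}$.
- In case H, $\mathcal T$ consists of the $2^n$ matrices $H_0D$, where $H_0$ is formed from the first $p$ rows of $H$.

Put $g=2^pp!$ and $N=|\mathcal T|/g$. For $T$ uniform on $\mathcal T$, the Lindeberg theorem shows that $B_T=n^{-1/2}TA$ is asymptotically normal. The limit has independent rows with covariance $Q/p$ in case CW and $Q$ in case H. Let $\varphi$ be its density. For independent $T,T'$ the cross-covariance is zero, so $(B_T,B_{T'})$ converges to two independent copies of this limit.

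Let $b$ be the first column of $M$, and let $B_-$ denote the other columns of $B$. Write $\Delta=\det M=w^{\mathsf T}b$, where the cofactor vector $w$ depends only on $B_-$. Put $t_T=N\Delta(B_T)$. For $L>0$ we repeatedly substitute
$$
b=b_\perp+\frac{tw}{L\|w\|^2},\quad b_\perp\perp w,\qquad\text{so that}\quad L\Delta=t,\quad L\,db=\frac{dt\,db_\perp}{\|w\|}.\tag{S.3}
$$
Define a measure on $\{\Delta=0\}$ by $d\nu=\varphi(B)\|w\|^{-1}db_\perp\,dB_-$. Applying Lemma 1 to the $p\times(p-1)$ matrix with volume $\|w\|$ gives
$$
\int_{0<\|w\|\le\eta}e^{-\|B_-\|/C}\|w\|^{-1}\mu_n(dB_-)\le C'\eta.\tag{S.4}
$$
The same holds for Lebesgue measure, so $\nu$ integrates every polynomial.

Let $\omega(B)=\min_z|w^{\mathsf T}z|$, over nonzero $z\in\{0,\pm1,\pm2\}^p$. The open set $\mathcal U=\{\omega>0\}$ has full Lebesgue measure and full $\nu$-measure. Matrices with a zero row lie outside it. A *test function* is a continuous $u(t,B)\ge0$ with compact support in $\mathbb R\times\mathcal U$. Write
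$$
u_T=u(t_T,B_T),\qquad Y(u)=g^{-1}\sum_{T\in\mathcal T}u_T,\qquad\nu(u)=\iint u\,dt\,d\nu .
$$
For compact $\mathcal K\subset\mathcal U$ and any interval $I$, Lemma 2(i) and (S.3) give
$$
E\,\#\{T:B_T\in\mathcal K,\ t_T\in I\}\le C|I|.\tag{S.5}
$$

Call $T$ and $T'$ *twins* if their columns satisfy the same relations of the form $T_i=\pm T_l$, with the same signs. In case CW, the twins of a matrix without zero rows are its $g$ signed row permutations. In case H, the signs of two twins agree up to one choice for each column pattern of $H_0$. In both cases the number of twins is bounded in terms of $p$.

### C.2 Two moments

**Lemma 4.** *Let $Y_2(u)=g^{-2}\sum u_Tu_{T'}$, summed over ordered pairs that are not twins. For every test function,*
$$
E\{1_\Omega Y(u)\}\to\nu(u),\qquad\limsup_nE\{1_\Omega Y_2(u)\}\le\nu(u)^2 .
$$
*Suppose either sum is restricted to a set containing a proportion at most $\pi$ of all matrices, or of all pairs. If the set is closed under changing the sign of a column, simultaneously in both members of a pair, the corresponding upper limit is at most $C\pi$.*

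*Proof.* Let $f_n$ be the density of $B_T$, for uniform $T$, restricted to matrices $T$ without zero rows. Put
$$
I_n(L)=L\int u(L\Delta,B)f_n(B)\,d\mu_n .
$$
By Lemma 2(ii) and (S.3), $E\{1_\Omega Y(u)\}=I_n(N)+o(1)$.

After substitution (S.3), all variables lie in a fixed bounded set and $\|w\|$ is bounded below. The value of $L$ only shifts the continuous column $b$, by $O(1/L)$. Lemma 2(i) and uniform continuity of $u$ therefore give
$$
\lim_{L\to\infty}\limsup_n|I_n(N)-I_n(L)|=0 .
$$
For fixed $L$, weak convergence gives $I_n(L)\to L\int u(L\Delta,B)\varphi(B)\,dB$. This tends to $\nu(u)$ as $L\to\infty$, proving the first limit.

For pairs, stack independent uniform $T,T'$ into a $2p\times n$ matrix. Its law is invariant under column sign changes. It is regular except with probability $Ce^{-cn}$, because the columns $(z,z)$ and $(z,-z)$ both occur with positive frequency for $p$ independent vectors $z$. Apply the preceding argument with $2p$ rows, substituting in both $b$ and $b'$. It shows that regular pairs contribute at most $\nu(u)^2+o(1)$. The density bound in Lemma 2(i) gives $C\pi$ for the restricted sums over regular matrices or pairs. Irregular single matrices contribute at most $n^Ce^{-cn}$.

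It remains to bound the irregular pairs that are not twins. Exchanging $T$ and $T'$ if necessary, there are indices $i\ne l$ and a sign $s$ with $T_i=sT_l$ and $T'_i\ne sT'_l$. The cofactor vectors $w,w'$ do not depend on the first covariate. Hence $(\Delta(B_T),\Delta(B_{T'}))$ is affine in $(x_{i1},x_{l1})$, with absolute Jacobian
$$
n^{-1}\,|w^{\mathsf T}T_l|\;|w'^{\mathsf T}(sT'_l-T'_i)| .
$$
This is at least $c/n$ when $u_Tu_{T'}>0$, by the definition of $\mathcal U$. The admissible values of $(x_{i1},x_{l1})$ thus have area at most $Cn/N^2$.

Integrate the bounded densities of $a_i$ and $a_l$ over their other continuous coordinates, which are bounded by $n^{1/2}$ on $\Omega$. We obtain $E(1_\Omega u_Tu_{T'})\le n^C/N^2$. There are at most $CN^2e^{-cn}$ irregular pairs, so their total contribution vanishes. ∎

The twin terms in $Y(u)^2$ sum to at most $C_0Y(u^2)$, where $C_0$ depends only on $p$. Lemma 4 therefore yields
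$$
\limsup_nE[1_\Omega\{Y(u)-\nu(u)\}^2]\le C_0\,\nu(u^2).\tag{S.6}
$$

### C.3 Perturbing the data

We now restrict to case CW. Call $u$ *invariant* if it is even in $t$ and unchanged by signed row permutations of $B$. Then $Y(u)=\sum_{[T]}u_T$.

**Lemma 5.** *For every invariant test function, $E\{e^{-Y(u)}\}\to\exp\{-\nu(1-e^{-u})\}$.*

*Proof.* Fix $L>0$ and an integer $m$. For $i\le m$, add $\epsilon Z_i$ to $x_{i1}$, where the $Z_i$ are independent standard normals and $\epsilon=L(np/m)^{1/2}/N$. Translation is continuous in $L^1$ and $\epsilon\to0$. Thus the law of the dataset changes by $o(1)$ in total variation, and we may compute the limit using the perturbed data.

The perturbation moves every $B_T$ by $o_p(1)$, uniformly in $T$, and leaves $w_T$ unchanged. It replaces $t_T$ by exactly $t_T+L\zeta_T$, where
$$
\zeta_T=(p/m)^{1/2}\sum_{i\le m}(w_T^{\mathsf T}T_i)Z_i .
$$
Given the original data, these variables are jointly normal with covariances
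$$
w_T^{\mathsf T}G_{TT'}w_{T'},\qquad G_{TT'}=(p/m)\sum_{i\le m}T_iT_i'^{\mathsf T}.
$$

With probability tending to one, only classes with $B_T$ in a fixed invariant compact set $\mathcal K\subset\mathcal U$ can contribute. For these classes, $\operatorname{var}(\zeta_T)\le p\|w_T\|^2\le C$. By (S.5), the probability that one with $|t_T|>R$ contributes is at most
$$
C\int_{|t|>R}\exp\{-c(|t|-C)^2/L^2\}\,dt
$$
for large $R$. This tends to zero as $R\to\infty$, uniformly in $m$ and $n$.

Call the classes with $B_T\in\mathcal K$ and $|t_T|\le R$ *candidates*. Their number has bounded mean by (S.5). Uniform continuity of $u$ therefore lets us ignore the change in $B_T$.

For independent uniform $T,T'$, the law of large numbers gives $G_{TT}\to I$ and $G_{TT'}\to0$ in probability as $m\to\infty$. Fix $\eta>0$. By the last part of Lemma 4, the probability that a candidate has $\|G_{TT}-I\|>\eta$, or that two distinct candidates have $\|G_{TT'}\|>\eta$, vanishes as $n\to\infty$ and then $m\to\infty$. Outside this event, the covariance matrix of the candidates' $\zeta_T$ is entrywise within $C\eta$ of $\operatorname{diag}(\|w_T\|^2)$.

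The number of candidates is tight and $u$ is uniformly continuous. Letting $\eta\to0$, we may therefore replace these $\zeta_T$ by independent $N(0,\|w_T\|^2)$ variables. The tail estimate above also applies to the independent variables, so we can let $R\to\infty$. For each fixed $L$ we obtain
$$
E\{e^{-Y(u)}\}=E\prod_{[T]}\{1-u_L(t_T,B_T)\}+o(1),\tag{S.7}
$$
where
$$
u_L(t,B)=E_Z[1-\exp\{-u(t+L\|w\|Z,B)\}].
$$

Now $u_L\le C/L$. Translation invariance of $dt$ gives $\nu(u_L)=\nu(1-e^{-u})$, and hence $\nu(u_L^2)\le C/L$. The function $u_L$ has Gaussian tails in $t$, so (S.5) allows us to truncate it and apply (S.6). Thus $Y(u_L)\to\nu(1-e^{-u})$ in probability as $n\to\infty$ and then $L\to\infty$. The product in (S.7) equals $\exp[-\{1+O(1/L)\}Y(u_L)]$, which proves the lemma. ∎

### C.4 Completion of the proof

For square nonsingular $M$, Cramer's rule gives
$$
\ell=\Psi(B,Q_n)/|\Delta|,\tag{S.8}
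$$
where $\Psi$ is continuous, including at $\Delta=0$, and is at most $C(1+\|B\|)^p$. This also holds with the Hadamard weights $W$.

On $\{\Delta=0\}$, the function $\Psi(B,Q)$ is positive if $\operatorname{adj}(M)b_0\ne0$ in the complete case, or if $\operatorname{adj}(M)^{\mathsf T}E(x_iy_i)\ne0$ in the partial cases. These conditions hold $\nu$-almost everywhere. Therefore
$$
\lambda=2\int\Psi(B,Q)\,d\nu\in(0,\infty).
$$

Choose an invariant test function $0\le\psi_R\le1$ that vanishes near $t=0$ and equals one on
$$
\mathcal C_R=\{1/R\le|t|\le R,\ \|B\|\le R,\ \omega(B)\ge1/R\}.
$$
Set $F(\infty)=0$, and apply Lemma 5 to $\theta\psi_RF\{|t|/\Psi(B,Q)\}$ for $\theta>0$. Replacing $Q$ by $Q_n$ changes the sum by $o_p(1)$, by uniform continuity and (S.5). As $R\to\infty$, the limiting Laplace transform tends to
$$
\exp\Big\{-\lambda\int_0^\infty(1-e^{-\theta F(s)})\,ds\Big\},
$$
which is that of $\sum_iF(\Gamma_i/\lambda)$.

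We must show that the terms outside $\mathcal C_R$ are negligible. By (S.2), it suffices to bound
$$
E\Big[1_\Omega\sum_{T:\,(t_T,B_T)\notin\mathcal C_R}\min\{1,(h(B_T)/N)^q\}\Big].
$$
By Lemma 2(ii) and (S.3), this is at most
$$
C\int_{(t,B)\notin\mathcal C_R,\ w\ne0}\min(1,|t|^{-q})\,e^{-\|B\|/C}\,\|w\|^{-1}\,dt\,db_\perp\,\mu_n(dB_-).
$$
Since $q>1$, (S.4) bounds the unrestricted integral uniformly in $n$. The regions $|t|<1/R$, $|t|>R$ and $\|B\|>R$ consequently contribute amounts tending to zero with $R$, uniformly in $n$.

The region $\|w\|\le\eta$ contributes at most $C\eta$. On its complement the integrand is dominated by an integrable continuous function, and $\mu_n$ converges vaguely to Lebesgue measure. The closed sets $\{\omega\le1/R\}$ decrease to a Lebesgue null set. Their contribution therefore vanishes as $n\to\infty$ and then $R\to\infty$. Letting $\eta\to0$ proves the stated convergence.

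Finally, (S.3) and dominated convergence show that
$$
\lambda=\lim_{x\to\infty}x\Pr\{\Psi(B,Q)/|\Delta|>x\},\qquad B\sim\varphi .
$$
The ratio is the value of $\ell$ under a Gaussian sketch with $p$ rows, retaining the factor $(k-p-1)/k$ in $\beta_P^*$. Its law depends only on $p$ and $k$. For $\ell_S$ it is that of $\chi_p/|Z|$ with independent terms, which gives $\lambda=(2/\pi)^{1/2}E(\chi_p)$. ∎

## D Proof of Theorem 2 (Clarkson-Woodruff threshold)

Decompose $\mathcal M_n(q)$ according to $J$. By Theorem 1, the event $J=k$ contributes $\mathcal M_G(q)+o_p(1)$. The event $J=p$ contributes
$$
\binom kp(2k)^{-n}g\sum_{[T]}\ell(T)^q=\binom kpg^{1-q}\left\{\frac{(2p)^q}{2k}\right\}^n\sum_{[T]}\{\ell(T)/N\}^q .
$$
Theorem 3 with $F(s)=s^{-q}$ gives the limit of the last sum.

For $p<j<k$, put $\alpha=j-p+1\ge2$. By (S.1) and Lemma 3, the event $J=j$ contributes
$$
O_p\big[\{(2j)^{\max(1,q/\alpha)+\epsilon}/(2k)\}^n\big]
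$$
for every $\epsilon>0$. If $q\le\alpha$, this is $o_p(1)$ for small $\epsilon$. If $q>\alpha$, it is of smaller exponential order than the contribution from $J=p$, because
$$
(2p)^\alpha\ge2p\,4^{\alpha-1}>2(p+\alpha-1)=2j .
$$
These terms can be absorbed into $o_p(1)$ and $\Xi_n$. ∎

## E Proof of Theorem 4 (Hadamard divergence)

Lemma 3 and $N_j\le n^k2^n$ give $\mathcal M_n(q)=O_p(2^{(q-1+\epsilon)n})$ for every $\epsilon>0$.

For the lower bound, fix a sequence of $k$ row selections that uses exactly the first $p$ rows of $H$. We work in case H of Section C. Choose a test function $u_0$ with $\nu(u_0)>0$, supported where $t\ne0$ and $\Psi(B,Q)>0$. Put $u(t,B)=u_0(t/R,B)$. Both $\nu(u)$ and $\nu(u^2)$ are proportional to $R$, so (S.6) gives
$$
\limsup_n\Pr\{Y(u)=0\}\le C/R .
$$
If $Y(u)>0$ and $Q_n$ is close to $Q$, then (S.8) shows that some choice of signs has $\ell\ge c2^n/R$. These signs and row selections have probability $2^{-n}n^{-k}$. Thus
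$$
\mathcal M_n(q)\ge cR^{-q}n^{-k}2^{(q-1)n}
$$
with probability at least $1-C/R-o(1)$. Since $R$ is arbitrary, the result follows. ∎

## F Proof of Theorem 5 (Discrete covariates)

### F.1 Upper bounds

By Lemma 3, every $E_S(\ell^q\mid J=j)$ is $O_p(n^C)$. For the Clarkson-Woodruff sketch, $\Pr(J<k)\le Ce^{-cn}$. Together with Theorem 1 this proves (i).

For the Hadamard sketch, let $p\le j<k$ and $\alpha=j-p+1$. If $q\le\alpha$, the event $J=j$ contributes $O_p(n^{-1}\log n)$. If $q>\alpha$, it contributes $O_p(n^{e_j})$, where
$$
e_j=j-k+\frac{p(q-\alpha)}2=\frac{p(q+1)}2-k-(j-p)\Big(\frac p2-1\Big)\le\frac{p(q+1)}2-k .
$$
Since $\Pr(J=p)\asymp n^{p-k}$, it remains to prove that, with probability tending to one,
$$
E_S(\ell^q\mid J=p)\ge cn^{p(q-1)/2}.\tag{S.9}
$$

### F.2 Integer matrices with large inverses

**Lemma 6.** *Fix an integer $r\ge1$. For large $R$, every residue class of $\mathbb Z^{p\times p}$ modulo $r$ and every unit vector $z$, the class contains at least $cR^{p^2-p}$ nonsingular matrices $M$ with*
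$$
\|M\|\le R,\qquad\|z^{\mathsf T}M^{-1}\|\ge cR^{p-1}.
$$

*Proof.* The number of elements of $SL_p(\mathbb Z)$ with norm at most $R$ is asymptotic to a positive multiple of $R^{p^2-p}$ (Duke et al., 1993, Example 1.6). The subgroup $\{\gamma\equiv I\bmod r\}$ has finite index, so it contains at least $cR^{p^2-p}$ such elements.

The norm of the first row of $\gamma^{-1}$ is the volume of the last $p-1$ columns of $\gamma$. By the second assertion of Lemma 1 with $t=1$, at most $C\eta R^{p^2-p}$ of these elements have $\|\gamma^{-1}\|\le\eta R^{p-1}$. For small $\eta$, at least half of them therefore have $\|\gamma^{-1}\|>\eta R^{p-1}$.

Fix a nonsingular $M_0$ in the residue class. Choose $a$ with $|z_a|\ge p^{-1/2}$, and let $\gamma'$ range over $I$ and the matrices $I+re_ae_b^{\mathsf T}$ with $b\ne a$. The vectors $z^{\mathsf T}\gamma'^{-1}$ are $z^{\mathsf T}$ and $z^{\mathsf T}-rz_ae_b^{\mathsf T}$. Every coordinate vector is a linear combination of them with bounded coefficients.

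For each $\gamma$, some $\gamma'$ thus gives $\|z^{\mathsf T}\gamma'^{-1}\gamma^{-1}\|\ge c\|\gamma^{-1}\|$. Take $M=M_0\gamma\gamma'$. Each $M$ arises at most $p$ times, and rescaling $R$ by a constant completes the proof. ∎

### F.3 Lower bound

Choose linearly independent values $\tau_1,\ldots,\tau_p$ of the covariate vector, each of positive probability. Let $\tau$ have these as rows. Any $p$ distinct rows of $H$ form a regular matrix $K$. Let $K_0$ have as columns $p$ independent frequent columns $K_1,\ldots,K_p$ of $K$.

By Hoeffding's inequality and a union bound, the following holds for all $\binom np$ choices of $K$ with probability tending to one. There are disjoint index sets $I_{ab}$, for $a,b=1,\ldots,p$, of a common even size $m\asymp n$, such that:

- for $i\in I_{ab}$, column $i$ of $K$ is $\pm K_a$ and $x_i=\tau_b$;
- each $I_{a1}$ is divided into pairs whose responses differ by at least $c$.

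The second property uses the fact that the response is nondegenerate given $x_i=\tau_1$. Fix such a dataset, with $Q_n$ close to $Q$, and fix $K$. Absorbing the column signs into $D$, write
$$
KDX=K_0U\tau+M_1,
$$
where $U_{ab}$ is the sum of the signs in $I_{ab}$ and $M_1$ comes from the other indices. Since $E_S\|M_1\|^2\le Cn$, we have $\|M_1\|\le Cn^{1/2}$ with probability at least $1/2$. Condition on the other signs within this event.

Let $r=2|\det K_0\det\tau|$, which has finitely many possible values. If $M\equiv M_1\bmod r$ and $\|M\|\le n^{1/2}$, then $K_0^{-1}(M-M_1)\tau^{-1}$ has even integer entries of size $O(n^{1/2})$. Stirling's formula shows that $KDX=M$ has conditional probability at least $cn^{-p^2/2}$.

Apply Lemma 6 with $R=n^{1/2}$. With conditional probability at least $cn^{-p/2}$, the matrix $M=KDX$ is nonsingular and
$$
\|M\|\le n^{1/2},\qquad\|z^{\mathsf T}M^{-1}\|\ge cn^{(p-1)/2}.\tag{S.10}
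$$

For partial sketching take $z=X^{\mathsf T}y/\|X^{\mathsf T}y\|$. Since $\widetilde X^{\mathsf T}\widetilde X=M^{\mathsf T}WM$ with $W\preceq I$,
$$
z^{\mathsf T}\beta_P^*\ge c\|X^{\mathsf T}y\|\,\|z^{\mathsf T}M^{-1}\|^2\ge cn^p .
$$
Hence both $\ell_P$ and $\ell_B$ are at least $cn^{p/2}$ on (S.10).

For complete sketching take any unit $z$, and note that $\beta_S=M^{-1}KDy$. On (S.10), some $a$ satisfies $|z^{\mathsf T}M^{-1}K_a|\ge cn^{(p-1)/2}$. Given $U$, the signs in $I_{a1}$ are uniformly arranged. Each of its pairs has opposite signs with probability
$$
\frac{m^2-U_{a1}^2}{2m(m-1)}\ge\frac13 .
$$
With probability at least $1/5$, at least one sixth of the pairs therefore have opposite signs.

Condition on everything except the orientations of those pairs. Then $z^{\mathsf T}\beta_S$ is a constant plus a sum of at least $cn$ independent random signs, each with coefficient at least $cn^{(p-1)/2}$ in absolute value. Khintchine's and Jensen's inequalities show that the conditional mean of $\ell_S^q$ is at least $cn^{pq/2}$.

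In every case, multiplying by the probability $cn^{-p/2}$ of (S.10) gives $cn^{p(q-1)/2}$. The constants are uniform in $K$ and $W$, which proves (S.9) and the theorem. ∎
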